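# Hierarchical Sequential Logistic PCA (HSLPCA): The Minimax Gap to the Batch Optimum on Binary Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic Principal Component Analysis (LPCA) describes binary vectors of dimension $P$ by natural parameters of rank $r$. For streaming data, Kang and Spanos proposed a sequential version (SLPCA) and bounded the asymptotic gap between its average loss and the batch optimum by a constant. In this paper, we remove the constant and determine how fast the gap can vanish. With a new dictionary update, the expected gap per entry after $N$ samples is $O(r\sqrt{P\log P/N})$. This holds on every stream, against the global rank-$r$ optimum, with no bound on the parameters and no increase in rank. For each fixed $r\ge3$ and all $N$, we prove a lower bound that matches up to a power of $\log P$. For $r=1,2$, we show that the rate is the best possible power law. Thus, unlike online PCA with squared loss, sequential LPCA has no dimension-free polynomial rate. The algorithm takes time exponential in $P$, while the lower bounds hold for all algorithms.

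## I. Introduction

Sensor networks and similar systems produce long streams of on/off states, which often have to be compressed as they arrive. Classical PCA corresponds to a Gaussian likelihood and fits such data poorly. The Bernoulli likelihood leads instead to LPCA [1], [2], in which each sample is represented by a short code and a shared dictionary.

Kang and Spanos [3] made LPCA sequential by alternating a ridge-regularized coding step with a gradient step on the dictionary. Their Theorem 2 places the average online loss asymptotically within a constant of the batch loss. The constant is $\gamma\Omega^2/2$ for step size $Ct^{-1/2}$ and $(\gamma+C)\Omega^2$ for step size $C$, where $\gamma$ is the ridge parameter and $\Omega$ bounds the codes. They suggest that a redesigned algorithm might converge better. Shen, Mardani and Giannakis [4] later proved convergence to stationary points for categorical models, and a sublinear bound for a variant of regret adapted to their alternating iterations. The analysis of online matrix factorization in [5] also concerns stationary points.

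Global guarantees are available for quadratic losses. Online PCA has a gap per entry of $O(\sqrt{r/N})$, whatever the dimension [6]. Recently, Gogate, Lu, Woodruff and Zhou [7] obtained sublinear regret for weighted low-rank approximation, in exponential time, by discretizing the Grassmannian. Their argument uses smoothness of the loss in the subspace, whereas the LPCA loss is not even continuous in it. We know of no earlier vanishing bound against the unrestricted global LPCA optimum, and of no lower bound.

In this work, we show that the minimax gap per entry is $\min\{1,\sqrt{P/N}\}$, up to powers of $\log P$, for each fixed $r\ge 3$. The upper bound groups dictionaries by the signs of their minors. Such sign patterns were counted with Warren's theorem [8] for low-rank matrices in [9] and, closest to our use, for projected linear programs by Sakaue and Oki [10]. We then apply chained exponential weights [11], [12]. The lower bound uses the standard device of a random stream on which many comparators tie [13]. Its new ingredient is a binary-state system whose nonconvex optimum can be located precisely, and which has $\Theta(P/\log^2P)$ independent ties with large stakes.

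Section II gives the model and the algorithm. Section III proves the upper bound and states the lower bound. Section IV constructs the hard system, and Section V concludes. The Appendix completes the proof of the lower bound.

## II. Algorithm Framework

### A. Batch Logistic PCA

Throughout, $1\le r<P$ and samples are written as $x_t\in\{-1,1\}^P$. A *dictionary* is a matrix $V\in\mathbb R^{P\times r}$ with rows $v_j$, and a *code* is a vector $a\in\mathbb R^r$. With $\phi(z)=\log(1+e^{-z})$, put

$$h(x;a,V)=\sum_{j=1}^P\phi\big(x_j\langle a,v_j\rangle\big),\qquad f(x,V)=\inf_a h(x;a,V).$$

The code $a=0$ shows that $0\le f\le P\log2$. Batch LPCA minimizes $\sum_t h(x_t;a_t,V)$ over the dictionary and all codes, possibly with ridge penalties.

**Example 1.** Let $P=2$, $r=1$, $x=(1,1)$ and $V=(1,\delta)^T$. Then $f=0$ for $\delta>0$, but $f=\log2$ for $\delta=0$. Nearby subspaces can therefore have very different losses.

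### B. Sequential Logistic PCA

**Definition 1 (Sequential algorithm).** At step $t$, the algorithm chooses a dictionary $V^t$ from the past, possibly at random. It then receives $x_t$ and chooses a code $a_t$.

The loss in [3] is evaluated after the dictionary has been updated with $x_t$. We require the dictionary to be chosen first, since otherwise an algorithm could use $x_t$ as a column. This only makes upper bounds harder to obtain.

SLPCA uses the code

$$a_t=\arg\min_a\ h(x_t;a,V^t)+\tfrac\gamma2\|a\|^2, \tag{1}$$

with $\gamma>0$, and then takes a gradient step in $V$.

**Example 2.** Start SLPCA at $(\delta,\delta)^T$ and let $x_t=(1,-1)$ for all $t$. Every code is zero, so the dictionary never moves. The loss stays at $2\log2$, although the batch infimum is $0$. Hence the constant cannot simply be dropped for SLPCA.

We keep (1) and replace the dictionary update.

### C. Cells of Dictionaries

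**Definition 2 (Cell).** For $i\ge1$, let

$$T_i=\{\pm\phi^{-1}(s2^{-i}):\ s=1,\dots,2^iP\}.$$

Let $B_i(V)$ be the matrix with rows $(v_j,\tau)\in\mathbb R^{r+1}$, for $j\le P$ and $\tau\in T_i$. Two dictionaries lie in the same *level-$i$ cell* if all corresponding minors of $B_i$, of all orders, have the same sign in $\{-,0,+\}$. Level $0$ has a single cell $S_0$.

Since $T_i\subset T_{i+1}$, the cells form a tree under inclusion, with root $S_0$. We write

$$D_i=r(r+2)P\log(3\cdot2^iP^2),\qquad D=\sum_{i\ge1}2^{-i}D_i=r(r+2)P\log(12P^2).$$

### D. Hierarchical Sequential Logistic PCA (HSLPCA)

For horizon $N$, cut the tree at depth $m=\max\{1,\lceil\log_2N\rceil\}$ and choose a dictionary $V_S$ in each leaf $S$. Multiplying a dictionary by $\rho>0$ leaves $f$ unchanged and has the effect of dividing $\gamma$ by $\rho^2$ in (1). There are finitely many leaves and possible samples. We can therefore fix $\rho$ so large that the code (1) for $\rho V_S$ has loss at most $f(x,V_S)+P/N$, for all $S$ and $x$.

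**Algorithm 1 (HSLPCA).** Set $\eta_i=2^{i-1}P^{-1}\sqrt{8D_i/N}$. For $t=1,\dots,N$:

1. Give each cell $S$ of level $i\ge1$ the weight $w_t(S)\propto\exp(-\eta_i\sum_{s<t}\ell_s(S))$, normalized among its siblings.
2. Descend at random from the root to a leaf $S$ using these weights. Set $V^t=\rho V_S$.
3. Receive $x_t$ and compute $a_t$ by (1).
4. Score each leaf by $\ell_t(S)=f(x_t,V_S)$. Score each other cell by $\ell_t(S)=\sum_{S'}w_t(S')\ell_t(S')$, summed over its children.

The tree has $(PN)^{O(r^2P)}$ cells. The algorithm shows which rate is attainable, but it is not practical for large $P$.

## III. Convergence Analysis

### A. Evaluation Functions

We compare the average online loss with the global batch optimum:

$$\widehat{Re}_N=\frac1N\sum_{t=1}^Nh(x_t;a_t,V^t),\qquad C_N^*=\inf_V\frac1N\sum_{t=1}^Nf(x_t,V),\qquad G_N=\widehat{Re}_N-C_N^*.$$

The benchmarks $C_N(V^*)$ and $\widehat C_N(\widetilde V^N)$ of [3] are average losses of particular factorizations of rank at most $r$. Both are at least $C_N^*$, so an upper bound on $G_N$ bounds the excess over each of them, for all penalties.

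The *minimax gap* is

$$\mathcal G_N(P,r)=\inf_{\text{algorithms}}\ \sup_{x_1,\dots,x_N}\mathbb E\,G_N .$$

Dividing by $P$ gives the gap per entry.

### B. Upper Bound

**Lemma 1.** *If $V$ and $V'$ share a level-$i$ cell, then $|f(x,V)-f(x,V')|\le2^{-i}P$ for all $x$.*

*Proof.* The case $i=0$ is immediate. For $i\ge1$, take any $a$ with $h(x;a,V)\le P\log2$. Round the $j$th term of this loss up to the next multiple $s_j2^{-i}$, so that $1\le s_j\le2^iP$. With $\tau_j=x_j\phi^{-1}(s_j2^{-i})\in T_i$, the code $a$ solves

$$x_j(\langle a,v_j\rangle-\tau_j)\ge0,\qquad j=1,\dots,P. \tag{2}$$

A minimal face of this nonempty polyhedron is an affine space defined by equality in a set $I$ of linearly independent rows. Choose columns $J$ with $|J|=|I|$ and $\det V_{IJ}\ne0$, where the empty determinant is $1$. The face contains a unique point $\bar a$ supported on $J$. For $j\notin I$, the Schur complement formula gives

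$$\tau_j-\langle\bar a,v_j\rangle=\det\begin{pmatrix}V_{IJ}&\tau_I\\V_{jJ}&\tau_j\end{pmatrix}\Big/\det V_{IJ}.$$

Up to the order of rows, both determinants are minors of $B_i(V)$, so they keep their signs when $V$ is replaced by $V'$. The point defined by the same $I,J$ for $V'$ therefore solves (2) for $V'$. Hence

$$f(x,V')\le\sum_js_j2^{-i}\le h(x;a,V)+2^{-i}P.$$

Take the infimum over $a$, then exchange $V$ and $V'$. ∎

**Lemma 2.** *There are at most $e^{D_i}$ cells of level $i\ge1$.*

*Proof.* We use Warren's theorem in the form of [14, Corollary 2.1]: if $s\ge\nu$, then $s$ real polynomials of degree at most $d$ in $\nu$ variables have at most $(8eds/\nu)^\nu$ sign patterns in $\{-,0,+\}^s$.

Let $Q=3\cdot2^iP^2$. The matrix $B_i(V)$ has at most $Q-1$ rows, so it has at most $\binom{Q+r}{r+1}\le Q^{r+1}$ minors. Each has degree at most $r$ in the $Pr$ entries of $V$. Padding the list to $Q^{r+1}$ polynomials, we get at most $(8eQ^{r+1}/P)^{Pr}\le Q^{(r+2)Pr}$ cells. ∎

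**Lemma 3.** *For every stream, every $V$ and every $N'\le N$,*

$$\sum_{t\le N'}\ell_t(S_0)\le\sum_{t\le N'}f(x_t,V)+P\sqrt{2DN}+P.$$

*Proof.* Consider exponential weights with rate $\eta$ on $K$ experts whose losses at each step lie in an interval of length $R$. Its regret after at most $N$ steps is at most $(\log K)/\eta+\eta NR^2/8$ [13, Theorem 2.2].

Let $S_0\supseteq S_1\supseteq\dots\supseteq S_m$ be the cells containing $V$. The scores of the children of $S_{i-1}$ are averages of values of $f(x_t,\cdot)$ on $S_{i-1}$. By Lemma 1, they lie in an interval of length $2^{1-i}P$. With Lemma 2, this gives

$$\sum_{t\le N'}\big(\ell_t(S_{i-1})-\ell_t(S_i)\big)\le2^{-i}P\sqrt{2D_iN}.$$

Sum over $i$, using $\sum_i2^{-i}\sqrt{D_i}\le\sqrt D$ by concavity. Finally, Lemma 1 gives $\ell_t(S_m)\le f(x_t,V)+P/N$. ∎

**Theorem 1.** *Let the stream be arbitrary, with $x_t$ allowed to depend on $V^1,\dots,V^{t-1}$.*

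*(a) HSLPCA satisfies*

$$\mathbb E\,G_N\le2P\sqrt{\frac{r(r+2)P\log(12P^2)}{N}}.$$

*With probability at least $1-\delta$, $G_N$ is at most this bound plus $P\sqrt{\log(1/\delta)/(2N)}$.*

*(b) If the stream is i.i.d., then also $G_N\ge-P\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$.*

*(c) If HSLPCA is restarted on epochs of lengths $1,2,4,\dots$, then $\limsup_NG_N\le0$ almost surely. For i.i.d. streams, $G_N\to0$ almost surely.*

*Proof.* (a) By Lemma 3 and the choice of $\rho$,

$$NG_N\le P\sqrt{2DN}+2P+\sum_t\big(f(x_t,V^t)-\ell_t(S_0)\big).$$

Since $D>16$, the first two terms total at most $2P\sqrt{DN}$. Given the past and $x_t$, the variable $f(x_t,V^t)$ lies in $[0,P]$ and has mean $\ell_t(S_0)$. Taking expectations proves the first claim, and the Azuma–Hoeffding inequality proves the second.

(b) The functions $f(\cdot,V)$ form a bounded subset of $\mathbb R^{2^P}$. Let $f^\circ$ minimize the mean under the sampling law over its closure. Then $NC_N^*\le\sum_tf^\circ(x_t)$, so

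$$NG_N\ge\sum_t\big(f(x_t,V^t)-f^\circ(x_t)\big).$$

For any sequential algorithm, the right side is a submartingale with increments in $[-P,P]$. Apply Azuma–Hoeffding again.

(c) Apply Lemma 3 with the same $V$ in every epoch, including the unfinished one. The deterministic errors sum to $O(P\sqrt{DN})$. The martingale bounds with $\delta=N^{-2}$ and the Borel–Cantelli lemma finish the proof. ∎

### C. Lower Bound

**Theorem 2.** *For each $r\ge1$ there is $c_r>0$ such that the following hold for all $P>r$.*

*(a) If $r\ge3$, then for every $N\ge1$,*

$$\mathcal G_N(P,r)\ge\frac{c_rP}{\log^5P}\,\min\Big\{1,\sqrt{P/N}\Big\}.$$

*(b) If $r\le2$ and $N\le c_rP/\log^2P$, then $\mathcal G_N(P,r)\ge c_rP/\log^5P$.*

*(c) For every $r$ and $N$, $\mathcal G_N(P,r)\ge c_rP/\sqrt N$.*

*Each bound holds on an i.i.d. stream whose law is known to the algorithm.*

The proof occupies Section IV and the Appendix. Since the zero code gives $G_N\le P\log2$, Theorems 1 and 2 show that for fixed $r\ge3$,

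$$\frac{\mathcal G_N(P,r)}P=\widetilde\Theta\Big(\min\Big\{1,\sqrt{P/N}\Big\}\Big),$$

where only powers of $\log P$ are hidden.

There are two further consequences at every rank, including the rank one used in the experiments of [3]. First, for fixed $P$ the minimax gap has exact order $N^{-1/2}$. Second, any bound $\mathcal G_N/P=O_r(P^\alpha N^{-\beta})$ valid for all $P$ and $N$, with $\beta>0$, must have $\beta\le1/2$ and $\alpha\ge\beta$. No such power law improves on $\min\{1,\sqrt{P/N}\}$.

## IV. A Hard Binary-State System

The system has $n$ special coordinates, each of which is flipped in one rare type of sample. If a dictionary gives such a coordinate a large row, it loses $n$ entries whenever the flip occurs. If it gives the coordinate a small row, it loses one entry on a type that is $n$ times more frequent. The two options tie in expectation, but the batch solution makes all $n$ choices in hindsight. The rest of the construction ensures that no dictionary escapes this choice.

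### A. Construction

Fix $r$, let $P$ be large in terms of $r$, and let $L\ge2$. Put

$$k=\lceil\log_2P\rceil\ge3,\qquad\Delta=\tfrac12(k+1)(k+2),\qquad H=\Delta+2,$$

$$n=\Big\lfloor\frac{P}{k+2+(r+2)H}\Big\rfloor,\qquad p=\frac1{k+2+(k+4)(2^{r+1}-2)H}.$$

Thus $n=\Theta_r(P/\log^2P)$ and $p=\Theta_r(\log^{-3}P)$.

**Slopes.** We choose vectors $q,q',\xi_j,\xi_j'\in\mathbb R^{r-1}$ with positive entries, for $j=1,\dots,n$, such that $(k+1)\langle q,q'\rangle\le\frac12$.

- If $r\ge3$, set $M=L^{2k+6}$ and
$$\xi_j=(M^j,M^{-j},1,\dots,1),\qquad\xi_j'=(M^{-j},M^j,1,\dots,1).$$
Let the first entry of $q$ and the second entry of $q'$ be $W$, and let all their other entries be $W^{-2}$. Take $W$ so large that the condition above holds and $\langle q,\xi_j'\rangle,\langle\xi_j,q'\rangle\ge M+1$ for all $j$.
- If $r=2$, let all these vectors equal $1/(2k+2)$. If $r=1$, they are empty.

Finally, take $\epsilon>0$ smaller than every entry of these vectors. Take it also so small that $\langle\epsilon\mathbf1,w\rangle\le\frac12$ for each $w\in\{(k+1)q,q',\xi_j,\xi'_j,\epsilon\mathbf1\}$.

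**Rows and types.** The *core rows* are

$$v_j=(1,\xi_j)\quad(1\le j\le n),\qquad u_l=L^{2l}(1,-lq)\quad(0\le l\le k).$$

The *guard rows* are the unit vectors $e_2,\dots,e_r$ and

$$g_1=(1,\epsilon\mathbf1),\qquad g_2=(1,-\epsilon\mathbf1),\qquad g_3=(1,-(k+1)q).$$

The *core types* are

$$z_j=(1,\xi_j')\ \ (1\le j\le n),\qquad c_i=L^{1-2i}(1,q')\ \ (1\le i\le k),\qquad c_{k+1}=L^{-1-2k}(1,-\epsilon\mathbf1).$$

No row is orthogonal to a core type. Direct calculation gives

$$\langle u_l,c_i\rangle\in L^{2(l-i)+1}\big[\tfrac12,\tfrac32\big],\qquad\langle v_j,c_{k+1}\rangle\in L^{-1-2k}\big[\tfrac12,1\big],\qquad\langle u_0,z_j\rangle=1, \tag{3}$$

$$\langle g_1,c_{k+1}\rangle>0,\qquad\langle g_2,z_j\rangle>0,\qquad\langle g_3,c_i\rangle>0\quad(i\le k). \tag{4}$$

Each of $e_2,\dots,e_r$ has negative inner product with $c_{k+1}$ and positive inner product with the other core types.

Write $w\succ w'$ if $w$ is a combination of the basis $w',e_2,\dots,e_r$ with all coefficients positive. For every $j$,

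$$v_j\succ g_1\succ u_0\succ g_2\succ u_1\succ\dots\succ u_k\succ g_3. \tag{5}$$

This chain has $k+4$ links. For each link $w\succ w'$ and each sign vector $\sigma=(\sigma_0,\dots,\sigma_r)\ne\pm(-1,1,\dots,1)$, choose a *guard type* $d\in\mathbb R^r$ whose inner products with $(w,w',e_2,\dots,e_r)$ have signs $\sigma$. For the first link, the same $d$ is to serve all $v_j$.

Such a $d$ exists. Some $s\ge1$ has $\sigma_s=\sigma_0$. Prescribe the inner product $\sigma_s$ with the $s$th basis vector, and sufficiently small inner products of the required signs with the other basis vectors. After a small perturbation, $d$ is orthogonal to no row.

**Sampling law.** Assign one coordinate to each $v_j$, a block of $n$ coordinates to each $u_l$, and a block of $Hn$ coordinates to each guard row. Leftover coordinates join the block of $g_1$.

A sample has type $c_i$ with probability $p$, type $z_j$ with probability $p/n$, and each guard type with probability $Hp$. These probabilities sum to one. On the coordinates of row $w$, a sample of type $d$ takes the value $x(w,d)=\operatorname{sign}\langle w,d\rangle$, except at the *defects*

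$$(u_l,c_i)\ \text{ for }0\le l<i\le k+1,\qquad(v_j,z_j)\ \text{ for }1\le j\le n.$$

At a defect the inner product is positive, but we set $x(w,d)=-1$. There are $\Delta$ defects of the first kind.

### B. Loss of a Fixed Dictionary

**Lemma 4.** *For every $V\in\mathbb R^{P\times r}$,*

$$\mathbb E f(x,V)\ge p\,(n\Delta+n+1)\log2.$$

*Proof.* **Step 1: reduction to a small matrix.** Assign an arbitrary code $\hat d$ to each type $d$. Draw $j$ uniformly from $\{1,\dots,n\}$, and retain only $v=v_j$ and $z=z_j$ among the $v$'s and $z$'s. Draw one coordinate uniformly from every other block. Let $\hat w$ be the row of $V$ at the coordinate representing $w$, and put $\theta(w,d)=\langle\hat w,\hat d\rangle$. Summing over the retained rows and types, define

$$\mathcal L=\sum_{w,d}\omega(w,d)\,\phi\big(x(w,d)\theta(w,d)\big).$$

Here $\omega(w,d)=H$ if $w$ or $d$ is a guard, $\omega(v,z)=1/n$, and $\omega=1$ otherwise.

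By the block sizes and type probabilities, the expected loss of $V$ with these codes is at least $np\,\mathbb E\mathcal L$. In this comparison we have only lowered some weights and dropped the pairs $(v_j,z_{j'})$ with $j\ne j'$. It thus suffices to show, for every draw, that

$$\mathcal L\ge(\Delta+1+1/n)\log2. \tag{6}$$

If $x(w,d)\theta(w,d)\le0$ for a pair involving a guard, then $\mathcal L\ge H\log2$ and (6) holds. Assume from now on that $x(w,d)\theta(w,d)>0$ for all such pairs.

**Step 2: the guards enforce the chain.** Fix a link $w\succ w'$. Any $r+1$ vectors in $\mathbb R^r$ are dependent, so

$$\mu_0\hat w+\mu_1\hat w'+\sum_{s=2}^r\mu_s\hat e_s=0\qquad\text{for some }\mu\ne0.$$

Suppose a sign vector $\sigma$ has $\sigma_s\mu_s\ge0$ for all $s$. If it belonged to a guard type $d$ of this link, then pairing the relation with $\hat d$ would give a positive number. Hence $\sigma=\pm(-1,1,\dots,1)$. If some $\mu_s$ were zero, two such vectors $\sigma$ would differ in exactly one place, which is impossible. (This is the usual orthogonality of circuits and topes in an oriented matroid.) It follows that

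$$\hat w=\kappa\hat w'+\sum_{s=2}^r\lambda_s\hat e_s,\qquad\kappa>0,\ \lambda_s>0.$$

Choose numbers $\rho_w>0$ along (5) with $\rho_w/\rho_{w'}=\kappa$ on each link. By the signs of $\theta(e_s,d)$, the ratio $\theta(w,d)/\rho_w$ is nonincreasing from left to right along (5) for $d=z,c_1,\dots,c_k$. It is nondecreasing for $d=c_{k+1}$.

The signs in (4) also hold for $\theta$, because those pairs involve guards. Monotonicity then shows that $\theta>0$ at every retained defect. It also gives

$$\frac{\theta(v,z)}{\rho_v}\ge\frac{\theta(u_0,z)}{\rho_{u_0}},\qquad\frac{\theta(u_{i-1},c_i)}{\rho_{u_{i-1}}}\ge\frac{\theta(u_i,c_i)}{\rho_{u_i}}\ \ (1\le i\le k),\qquad\frac{\theta(u_k,c_{k+1})}{\rho_{u_k}}\ge\frac{\theta(v,c_{k+1})}{\rho_v}. \tag{7}$$

**Step 3: the cycle costs a further $\log 2$.** The numerators on the left of (7) are defect values. Call them $\beta_0=\theta(v,z)$ and $\beta_i=\theta(u_{i-1},c_i)$ for $1\le i\le k+1$. The numerators on the right belong to pairs with $x=+1$, by (3). Call them $\alpha_0,\dots,\alpha_{k+1}$, labeled so that $\alpha_0$ is the smallest.

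Convexity gives $\phi(y)\ge\log2-y/2$ for all real $y$. Applying this at the defects,

$$\mathcal L\ge(\Delta+1/n)\log2+Z,\qquad Z=\frac{\beta_0}{2n}+\frac12\sum_{i=1}^{k+1}\beta_i+\sum_{i=0}^{k+1}\phi(\alpha_i).$$

Suppose that $Z<\log2$. Then every $\alpha_i$ is positive, so we may multiply the inequalities (7). The factors $\rho_w$ cancel, leaving

$$\prod_{i=0}^{k+1}\beta_i\ge\prod_{i=0}^{k+1}\alpha_i.$$

For $i\ge1$ we have $2\phi(\alpha_i)\le\phi(\alpha_0)+\phi(\alpha_i)<\log2$, and hence $\alpha_i>\log2$. The arithmetic–geometric mean inequality gives $\prod_{i\ge1}\beta_i\le(2\log2/(k+1))^{k+1}$. Therefore

$$\beta_0\ge\Big(\frac{k+1}2\Big)^{k+1}\alpha_0\ge2^{k+1}\alpha_0\ge n\alpha_0.$$

But then $Z\ge\alpha_0/2+\phi(\alpha_0)\ge\log2$, a contradiction. This proves (6). ∎

### C. Loss of the Batch Solution

Among the $N$ samples, let $K_i$ count those of type $c_i$ and let $N_j$ count those of type $z_j$.

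**Lemma 5.** *We have*

$$NC_N^*\le\Big(n\sum_{i=1}^{k+1}iK_i+U\Big)\log2+\frac{NP(r+2)}L,$$

*where $U=\sum_j\big(N_j+\min\{nN_j,K_{k+1}\}\big)$ if $r\ge3$, and $U=N\sum_jN_j$ if $r\le2$.*

*Proof.* Use the rows of the construction as the dictionary and the types as codes, after multiplying $v_j$ by $y_j$ and $z_j$ by $\zeta_j$. The scalars are chosen below. Call $x(w,d)$ times the rescaled inner product the *margin* of a pair. Once the scalars are fixed, scale up all guards until every pair that involves a guard and has a nonzero row has margin at least $L$.

By (3), a pair $(u_l,c_i)$ has margin at least $L/2$ if $l\ge i$, and margin in $[-2/L,0]$ if $l<i$. The latter pairs account for $n\sum_iiK_i$ entries of the data.

Let $r\ge3$. For each $j$, choose one of two options:

| $(y_j,\zeta_j)$ | margin of $(v_j,c_{k+1})$ | margin of $(u_0,z_j)$ | entries with the small margin |
|---|---|---|---|
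| $(L^{2k+2},L^{-2k-3})$ | at least $L/2$ | in $[0,1/L]$ | $nN_j$ |
| $(L^{-2},L)$ | in $[0,1/L]$ | $L$ | $K_{k+1}$ |

In both options the defect $(v_j,z_j)$ has margin $-r/L$, and it accounts for $N_j$ entries. The remaining core pairs satisfy

$$\langle v_j,z_{j'}\rangle\ge M\ \ (j\ne j'),\qquad\langle u_l,z_j\rangle\le-M\ \ (l\ge1),\qquad\langle v_j,c_i\rangle\ge L^{1-2k}M\ \ (i\le k).$$

Since $y_j\ge L^{-2}$, $\zeta_j\ge L^{-2k-3}$ and $M=L^{2k+6}$, their margins are at least $L$ for every combination of options. We may therefore take the option with fewer small-margin entries separately for each $j$.

Let $r\le2$. Take $\zeta_j=L$ for all $j$. Take $y_j=0$ if $N_j>0$, and $y_j=L^{2k+2}$ otherwise. The zero rows account for at most $N\sum_jN_j$ entries, including all occurrences of the defects $(v_j,z_j)$. All other entries involving some $v_j$ or $z_j$ have margin at least $L/2$.

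In both cases, each counted entry costs at most $\log2+(r+2)/L$. Every other entry costs at most $\phi(L/2)\le2/L$. ∎

## V. Conclusion

A change of the dictionary update removes the constant gap between sequential and batch LPCA on every stream. For fixed $r\ge3$, the best possible gap per entry is $\min\{1,\sqrt{P/N}\}$ up to powers of $\log P$. For $N\ge P$, this exceeds the rate of online PCA by a factor of about $\sqrt P$. We have not determined the sharp dependence on $r$, nor the joint dependence on $P$ and $N$ when $r\le2$ and $N\gg P$. We also leave open how small a gap can be reached in time polynomial in $P$.

## Appendix

**Lemma 6.** *Let $Y$ be a sum of independent centered variables bounded by $b$ in absolute value, and let $\nu=\mathbb EY^2>0$. Then $\mathbb E|Y|\ge\frac12\min\{\sqrt\nu,\nu/b\}$.*

*Proof.* Expanding the fourth power gives $\mathbb EY^4\le3\nu^2+b^2\nu$. Hölder's inequality gives $\nu^3\le(\mathbb E|Y|)^2\,\mathbb EY^4$. Hence $\mathbb E|Y|\ge\nu/\sqrt{3\nu+b^2}$. ∎

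*Proof of Theorem 2.* On an i.i.d. stream, $V^t$ is independent of $x_t$. Every algorithm therefore satisfies

$$\mathbb E\,\widehat{Re}_N\ge\inf_V\mathbb Ef(x,V). \tag{8}$$

A lower bound on $\mathbb EG_N$ for a random stream is also one for the worst stream. In (a) and (b) we may assume that $P$ is large in terms of $r$, since (c) covers the remaining $P$ after decreasing $c_r$.

**(a)** Use the system of Section IV. We have $\mathbb EK_i=\mathbb E[nN_j]=Np$ and $\sum_{i=1}^{k+1}i=\Delta$. Put $Y=nN_1-K_{k+1}$, so that

$$\mathbb E\min\{nN_j,K_{k+1}\}=Np-\tfrac12\mathbb E|Y|.$$

Lemma 5 gives

$$\mathbb EC_N^*\le p(n\Delta+n+1)\log2-\frac{n\log2}{2N}\,\mathbb E|Y|+\frac{P(r+2)}L.$$

The first term is exactly the bound in Lemma 4. The variable $Y$ is a sum of $N$ independent centered variables bounded by $n$, with total variance $Np(n+1)$. By (8) and Lemmas 4 and 6,

$$\mathbb EG_N\ge\frac{n\log2}4\min\Big\{\sqrt{\frac{np}N},\,p\Big\}-\frac{P(r+2)}L.$$

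Neither $n$ nor $p$ depends on $L$. Choose $L$ so that the last term is at most half of the first. Substituting $n=\Theta_r(P/\log^2P)$ and $p=\Theta_r(\log^{-3}P)$ proves (a).

**(b)** Here $\mathbb EU=N^2p$. Lemmas 4 and 5 with (8) give

$$\mathbb EG_N\ge p(n-N)\log2-P(r+2)/L.$$

For $N\le n/2$ and large $L$, this is at least $\frac14np\log2$, which proves (b).

**(c)** Now let $n=\lfloor P/(r+1)\rfloor$. Split the coordinates into blocks $0,\dots,r$, with exactly $n$ in block $0$ and at least $n$ in each other block. Samples are constant on each block, and the block signs are independent and uniform.

Given $V$ and a code for each sign pattern, draw one row uniformly from each block. These rows satisfy a nonzero linear relation with coefficients $\mu_s$. Choose $\sigma$ with $\sigma_s\mu_s\ge0$ for all $s$. For each of the patterns $\pm\sigma$, at least one drawn row has nonpositive margin. Averaging over the draw gives $\mathbb Ef(x,V)\ge2^{-r}n\log2$.

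Conversely, fix any $\sigma$. Use the row $e_s$ on block $s\ge1$, and the row $-\delta\sigma_0\sum_{s\ge1}\sigma_se_s$ on block $0$, where $\delta>0$. Every pattern other than $\pm\sigma$ can be given positive margins, so it has $f=0$. For $\pm\sigma$, the codes $\pm\delta^{-1/2}(\sigma_1,\dots,\sigma_r)$ have loss tending to $n\log2$ as $\delta\to0$.

Let $K$ and $K'$ count the samples in two distinct classes $\{\pm\sigma\}$ and $\{\pm\sigma'\}$. Then $NC_N^*\le n\log2\cdot\min\{K,K'\}$ and $\mathbb EK=\mathbb EK'=2^{-r}N$. By (8) and Lemma 6, with $b=1$ and $\nu=2^{1-r}N$,

$$\mathbb EG_N\ge\frac{n\log2}{2N}\,\mathbb E|K-K'|\ge\frac{n\log2}{2^{r+1}\sqrt N}.$$

Since $n\ge P/(2r+2)$, this proves (c). ∎
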